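# Uniform Influence Expansions and Breakdown for Depth-Based Generalized Quantile Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A depth-based generalized quantile $T_p(F)$ is the $\lambda$-measure of the central region having probability $p$ under $F$. For Type D depths, Wang and Serfling computed its influence function under differentiability assumptions on auxiliary functions. We remove those assumptions, for almost every $p$, and allow any contaminating distribution. We require only that the depth have a density and that $\lambda$ be a measure finite on regions of positive depth level. For Vapnik–Červonenkis classes with stable optimal sets, the expansion holds uniformly over total variation neighborhoods, in measure with respect to $p$.

For the halfspace depth in dimension at least two, a continuous density for $\lambda$, and a class of models containing all log-concave densities, we obtain a uniform expansion at every $p$, with an explicit term for mass moved near the contour. In the Lipschitz case, a perturbation of size $\varepsilon$ leaves a remainder $O(\varepsilon^{3/2})$, and this exponent is optimal. For the same class we determine the maximum bias to first order and correct the earlier formula on the contour. We also show that the influence function of the scale curve is a step function exactly when the density is constant on the contour. Finally, we find the exact breakdown point of this scale curve. It is exponentially small in the dimension at every log-concave density.

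*AMS 2020 Subject Classification:* Primary 62G35. Secondary 62H05, 52A20.

*Key words and phrases:* robustness; data depth; generalized quantiles; Fréchet differentiability; maximum bias; breakdown point.

## 1 Introduction

Depth functions rank the points of $\mathbb R^d$ from the center of a distribution outward. General accounts are given in [15] and [22], and the facts we need are collected in an Appendix. Measuring the central region of probability $p$, as $p$ varies, turns a multivariate distribution into a curve. With volume as the measure, this is the *scale curve* of Liu, Parelius and Singh [12]. Serfling [19] placed such curves among the generalized quantile functions of Einmahl and Mason [8].

Wang and Serfling [21, Theorem 3.1] obtained the influence function (IF) of these curves for Type D depths. Their theorem treats one fixed point mass at a time, and it assumes differentiability of two functions that depend on the position of that point. A robustness guarantee needs more, because the worst contamination may be spread out and may change with its size. Our purpose is to expand the curve uniformly over all small perturbations and to find how much contamination it can bear.

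We now fix the setting. Let $\mathcal C$ be a class of Borel sets covering $\mathbb R^d$. The *Type D depth* [22] with respect to a finite measure $G$ is
$$D(x,G)=\inf\{G(C):x\in C\in\mathcal C\},$$
which we assume to be Borel in $x$. Put $I(a,G)=\{x:D(x,G)\ge a\}$. For a probability measure $G$, a Borel measure $\lambda$ and $0<p<1$, define
$$a_p(G)=\inf\{a:G\{D(\cdot,G)>a\}\le p\},\qquad R_p(G)=I(a_p(G),G),\qquad T_p(G)=\lambda(R_p(G)).$$
This is the functional of [21], except that $\lambda$ may there be merely finitely additive. The definition gives
$$G\{D(\cdot,G)>a_p(G)\}\le p\le G(R_p(G)),\tag{1}$$
$$z\in R_p(G)\iff G\{D(\cdot,G)>D(z,G)\}\le p.\tag{2}$$

Throughout, $F$ is the model distribution, $X\sim F$, and $\mu$ stands for either $F$ or $\lambda$. We abbreviate
$$D=D(\cdot,F),\quad K_a=I(a,F),\quad \alpha=a_p(F),\quad K=K_\alpha,\quad Z(t)=\{|D-\alpha|\le t\}.$$
Let $\|G-F\|=\sup_B|G(B)-F(B)|$. For a probability measure $Q$, put $F_{Q,\varepsilon}=(1-\varepsilon)F+\varepsilon Q$, written $F_{y,\varepsilon}$ when $Q=\delta_y$, and put $\eta=\varepsilon/(1-\varepsilon)$. Then $IF(y,T_p,F)$ is the right derivative of $T_p(F_{y,\varepsilon})$ at $\varepsilon=0$.

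**Condition A.**

(i) $\lambda(K_a)<\infty$ for every $a>0$, and

(ii) $D(X)$ has a Lebesgue density.

Under Condition A there are finite *contour measures* $\mu^a$ on $\{D=a\}$ such that, for every bounded Borel $\phi$,
$$\mu^a[\phi]:=\int\phi\,d\mu^a=-\frac d{da}\int_{K_a}\phi\,d\mu\quad\text{for almost every }a>0.\tag{3}$$
To obtain them, multiply the conditional distribution of $\mu$ given $D=a$ by the density of the absolutely continuous part of $\mu\circ D^{-1}$. Lebesgue's differentiation theorem then gives (3). Set
$$f_D=F^\alpha[1],\qquad \kappa=\lambda^\alpha[1]/f_D,\qquad \nu_p=\lambda^\alpha-\kappa F^\alpha .$$
The signed measure $\nu_p$ has total mass zero. Uniformity will come from either of the next two conditions.

**Condition B.**

(i) $\mathcal C$ is a Vapnik–Červonenkis (VC) class. Each $x$ has an optimal set $C_x\in\mathcal C$, meaning $x\in C_x$ and $F(C_x)=D(x)$, and $\{(x,y):y\in C_x\}$ is Borel.

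(ii) For each $\delta>0$ there is a Borel set $W_\delta$ containing all $(x,y)$ such that $y\in C\triangle C_x$ for some $C\in\mathcal C$ with $x\in C$ and $F(C)\le D(x)+\delta$. For every $a>0$,
$$\lim_{\delta\downarrow0}\ \sup_y\ (F+\lambda)\{x\in K_a:(x,y)\in W_\delta\}=0 .$$

For the class of coordinate halfspaces, Conditions A and B hold for every absolutely continuous $F$ and every locally finite $\lambda\ll F$ (see the Appendix).

**Condition C.** $\mathcal C$ is the class of closed halfspaces, $d\ge2$, and

(i) $F$ has a density $f$ that is positive and continuous on an open convex set $\Omega$ and zero elsewhere,

(ii) $P(u,t)=F\{z:u\cdot z\ge t\}$ is continuously differentiable on $\{(u,u\cdot x):u\ne0,\ x\in\Omega\}$, and

(iii) $\lambda$ has a continuous density $w$ on $\Omega$.

Given (i), part (ii) holds if $f$ lies below a bounded, integrable, nonincreasing function of $|x|$ (see the Appendix). This covers all log-concave and all multivariate $t$ densities. We assume no symmetry, no smoothness of the contours, and no uniqueness of optimal halfspaces.

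Under Condition C, let $\alpha^*=\max D$, let $0<a<\alpha^*$, and let $\sigma$ be surface measure on $\partial K_a$. At $\sigma$-almost every $x$ the optimal halfspace $C_x=\{z:u_x\cdot z\ge u_x\cdot x\}$, $|u_x|=1$, is unique. In this case we define the contour measures at every level by
$$dF^a=\frac fg\,d\sigma,\qquad d\lambda^a=\frac wg\,d\sigma,\qquad g(x)=-\partial_tP(u_x,u_x\cdot x).\tag{4}$$

Our uniform expansions involve the function
$$\psi_p(y)=\kappa\,(p-\mathbf 1_K(y))+J_p(y),\qquad J_p(y)=\nu_p\{x:y\in C_x\}.\tag{5}$$
For the halfspace depth, $J_p(y)$ is an integral over the part of the contour visible from $y$.

Section 2 expands the depth, the measures of its level sets, and its quantiles. Section 3 deduces the following results.

(a) Under Condition A, for each $Q$ the derivative of $T_p(F_{Q,\varepsilon})$ exists for almost every $p$. Under Conditions A and B, $T_p(G)-T_p(F)=\int\psi_p\,dG+o(\|G-F\|)$ in measure with respect to $p$ (Theorem 3.1).

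(b) Under Condition C, a uniform expansion holds at every $p$, with an explicit remainder and a term for mass near the contour. It gives the IF at every point and the maximum bias to first order (Theorem 3.2).

(c) Under Condition C(i), the halfspace scale curve has an explicit breakdown point (Theorem 3.4).

The closest earlier work is [21], which builds on Romanazzi's [17] IF of the halfspace depth. Chen and Tyler [4] treat the IF and maximum bias of the deepest point. Donoho and Gasko [5] and Nagy and Dvořák [14] give breakdown points for regions of fixed *depth level*. In our problem the level itself moves with the contamination. Sampling behavior is studied in [2], [10], [13] and [16] for the halfspace depth and its regions, and in [20] for scale curves. The perturbations here are arbitrary, so the equicontinuity enjoyed by empirical processes is not available.

**Example** *The halfspace scale curve at and near the normal model.* For $F$ bivariate standard normal, $K$ is the disc with $r^2=-2\ln(1-p)$. Here $\kappa=2\pi/(1-p)$, $f_D=\sqrt{2\pi}\,r$ and $\nu_p=0$. Off the circle $|y|=r$, formula (5) gives the two values found in [21]. On the circle, Theorem 3.2 gives
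$$IF(y,T_p,F)=-2\pi\min\{1,\sqrt{2\pi}\,r/(1-p)\},$$
whereas [21, Theorem 3.1] gives $-2\pi$. At $p=0.05$ the minimum is about $0.845$, so the earlier formula needs correction there.

For $F$ standard normal with $d=20$ and $p=1/2$, the relative influence $\psi_p/T_p$ is about $\pm4$. Section 3.1 changes this density by at most one percent at every point. Outside $K$ the relative influence then ranges over about $4\pm163$, so distant outliers can strongly *decrease* the scale. At the normal model itself, the breakdown point for $p=1/2$ is about $0.126$, $0.0015$ and $7\times10^{-6}$ in dimensions $2$, $10$ and $20$. □

## 2 Expansions of Type D depth, distribution, and quantile functions

Following [21], let
$$D^{(\sim y)}(x)=\inf\{F(C):x\in C\in\mathcal C,\ y\notin C\},\qquad S_y=\{x:D^{(\sim y)}(x)>D(x)\},$$
with $\inf\emptyset=\infty$. Separating the sets that contain $y$ from the others gives, for every $\eta>0$,
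$$D(x,F+\eta\delta_y)=\min\{D(x)+\eta,\ D^{(\sim y)}(x)\}.\tag{6}$$
Letting $\eta\to\infty$ shows that $D^{(\sim y)}$ is Borel.

### 2.1 The depth function

Define
$$m_Q^\delta(x)=\inf\{Q(C):x\in C\in\mathcal C,\ F(C)\le D(x)+\delta\},\qquad m_Q=\lim_{\delta\downarrow0}m^\delta_Q .$$
In particular, $m_{\delta_y}=\mathbf 1_{S_y}$.

**Lemma 2.1** *Let $\|G-F\|\le\varepsilon$ and $\Delta=G-F$.*

(a) *$|D(x,G)-D(x)|\le\varepsilon$.*

(b) *As $\varepsilon\downarrow0$, the quotient $(D(x,F_{Q,\varepsilon})-D(x))/\varepsilon$ increases to $m_Q(x)-D(x)$.*

(c) *Under Condition B, $0\le G(C_x)-D(x,G)\le|\Delta|\{y:(x,y)\in W_{2\varepsilon}\}$.*

**Proof.** Part (a) is immediate. The quotient in (b) equals
$$\inf_{C\ni x}\{(F(C)-D(x))/\eta+Q(C)\}-D(x).$$
The infimum increases as $\eta\downarrow0$. It lies between $m_Q^\eta(x)$ and $m_Q^\delta(x)+\delta/\eta$ for every $\delta>0$, which proves (b).

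For (c), a set with $F(C)>D(x)+2\varepsilon$ has $G(C)>G(C_x)$. Any other $C\ni x$ satisfies $G(C)\ge G(C_x)-|\Delta|(C\triangle C_x)$. ■

### 2.2 The measure of a Type D level set

**Theorem 2.1** *Assume Condition A. Let $G_\varepsilon$ be either a path $F_{Q,\varepsilon}$ or a sequence $G_k$ with $\|G_k-F\|\le\varepsilon=\varepsilon_k\to0$. Suppose that $e_\varepsilon=(D(\cdot,G_\varepsilon)-D)/\varepsilon$ converges to $e$, $(F+\lambda)$-almost everywhere on $\{D>0\}$. Then, for almost every $a>0$, uniformly for bounded $s$,*
$$\mu(I(a+\varepsilon s,G_\varepsilon))=\mu(K_a)+\varepsilon\,\mu^a[e-s]+o(\varepsilon).$$

**Proof.** Let $\phi=\sum c_i\mathbf 1_{B_i}$ for a finite Borel partition $(B_i)$. By (3), for almost every $a$ and all $s$,
$$\mu\{D+\varepsilon\phi\ge a+\varepsilon s\}=\sum_i\mu(B_i\cap K_{a+\varepsilon(s-c_i)})=\mu(K_a)+\varepsilon\,\mu^a[\phi-s]+o(\varepsilon).$$

Round $\inf_{\varepsilon\le1/j}e_\varepsilon$ down, and $\sup_{\varepsilon\le1/j}e_\varepsilon$ up, to multiples of $1/j$. This gives simple functions $\phi_j^-$ and $\phi_j^+$ bounded by $1$. For a path, their measurability follows from Lemma 2.1(b). They converge to $e$ outside a $\mu$-null subset of $\{D>0\}$, and by (3) that subset is $\mu^a$-null for almost every $a$. Hence $\mu^a[\phi_j^\pm]\to\mu^a[e]$ for almost every $a$.

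For $\varepsilon\le1/j$, the set $I(a+\varepsilon s,G_\varepsilon)$ lies between the two sets $\{D+\varepsilon\phi_j^\pm\ge a+\varepsilon s\}$. Let $\varepsilon\to0$ and then $j\to\infty$. The convergence is locally uniform in $s$, because the difference quotients are monotone in $s$ and their limit is continuous. ■

### 2.3 The measure of a halfspace level set

In this subsection Condition C holds and the origin is a deepest point. Fix $0<a_0<a_1<\alpha^*$ and a compact set $A\subset(a_0,a_1)$. The level $\alpha$ ranges over $A$. The letters $c$ and $L$ denote positive constants that may change from line to line and do not depend on $\alpha$, $G$ or $\varepsilon$.

For $a_0\le a\le a_1$, the convex body $K_a$ lies between the centered balls of radii $c$ and $L$. Let $r_a(\theta)$ be its radial function, and let $d\theta$ denote surface measure on the unit sphere. On the compact set
$$\mathcal M=\{(u,u\cdot x):1/2\le|u|\le2,\ x\in K_{a_0}\}$$
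we have $c\le-\partial_tP\le L$.

Let $\omega$ be a concave modulus of continuity for $\nabla P$ on $\mathcal M$ and for $f$ and $w$ on $K_{a_0}$, chosen with $\omega(s)\ge s$. Then $\omega(s)\to0$ as $s\to0$, and $\omega(Ls)\le L\omega(s)$ for $L\ge1$.

**Lemma 2.2** (a) *For $a_0\le a\le b\le a_1$, $\ 0\le r_a(\theta)-r_b(\theta)\le L(b-a)$.*

(b) *For small $t$, every segment contained in $Z(t)$ has length at most $L\omega(\sqrt t)$.*

**Proof.** (a) Put $x=r_b(\theta)\theta$ and $z=r_a(\theta)\theta$. Let $u$ be the unit normal of an optimal halfspace at $x$. It is an outer normal of $K_b$, so $u\cdot\theta\ge c$. Therefore
$$a\le P(u,u\cdot z)\le b-c\,(r_a(\theta)-r_b(\theta)).$$

(b) Let the segment be $[m-h,m+h]$, and let $u$ be an optimal unit normal at $m$. We may assume $u\cdot h\ge0$. Put $s=\sqrt t$ and $u_s=u+sh/|h|$. The function $v\mapsto P(v,v\cdot m)$ has a minimum at $u$, so its gradient vanishes there. Hence $P(u_s,u_s\cdot m)\le\alpha+t+Ls\omega(s)$. Since $u_s\cdot h\ge s|h|$,
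$$\alpha-t\le P(u_s,u_s\cdot(m+h))\le\alpha+t+Ls\omega(s)-cs|h|.$$
Thus $|h|\le L(s+\omega(s))$. ■

A perturbation changes the optimal halfspace at a point, and an atom between the old and new halfspaces changes the depth to first order. The next lemma shows that any given point lies between them for only a small set of directions.

For small $t$ put $K^-=K_{\alpha+t}$ and $K^+=K_{\alpha-t}$, and define
$$N(\theta)=\{v:\ v\cdot z\le1\text{ for all }z\in K^-,\ \ r_{\alpha-t}(\theta)\,v\cdot\theta\ge1\},$$
$$V(\theta)=\{y:\ v\cdot y=1\text{ for some }v\in N(\theta)\}.$$
Thus $N(\theta)$ describes the hyperplanes $\{v\cdot z=1\}$ that miss the interior of $K^-$ and cross the ray of $\theta$ within $K^+$. It is compact and convex, and $c\le|v|\le L$ on it. The graphs of $N$ and $V$ are closed, which gives the measurability needed below.

**Lemma 2.3** *For small $t$,*
$$\int\operatorname{diam}N(\theta)\,d\theta\le L\sqrt t,\qquad \sup_{y\in\mathbb R^d}\int\mathbf 1\{y\in V(\theta)\}\,d\theta\le L\omega(\sqrt t).$$

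**Proof.** Let $j$ be the gauge of $K^-$, which is $L$-Lipschitz, and let $v\in N(\theta)$. Then $v\cdot\zeta\le j(\zeta)$ for all $\zeta$. By Lemma 2.2(a), also $v\cdot z\ge j(z)-Lt$ for $z\in[-1,1]^d$ on the ray of $\theta$. With $e_i$ the coordinate vectors and $s>0$, it follows that $\pm sv_i\le j(z\pm se_i)-j(z)+Lt$. Hence
$$\operatorname{diam}N(z/|z|)\le s^{-1}\sum_{i=1}^d\big[j(z+se_i)+j(z-se_i)-2j(z)+2Lt\big].$$
On integration over $z_i\in[-1,1]$, the $i$th second difference telescopes to two integrals of first differences over intervals of length $s$. Its integral is therefore at most $Ls^2$. Integrating over the cube and taking $s=\sqrt t$ proves the first bound.

For the second, we may assume $y\notin\operatorname{int}K^-$, since otherwise the integrand vanishes. Let $\Pi$ be a two-dimensional linear subspace containing $y$, and put
$$\Gamma=\{y+s(z-y):s>0,\ z\in\Pi\cap\operatorname{int}K^-\}.$$
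This is an open convex cone in $\Pi$ that omits its apex. Its complement in $\Pi$ is therefore a union of two closed halfplanes. Each of them meets $K^+$ in a convex subset of $K^+\setminus\operatorname{int}K^-=Z(t)$. By Lemma 2.2(b), these two subsets have diameter at most $L\omega(\sqrt t)$.

Suppose $\theta\in\Pi$, $v\in N(\theta)$ and $v\cdot y=1$. Then $v\cdot z<1$ on $\Gamma$. The point $\theta/(v\cdot\theta)$ thus lies in $K^+\setminus\Gamma$, and so in one of the two subsets. Both stay at distance at least $c$ from the origin. Hence such $\theta$ occupy length at most $L\omega(\sqrt t)$ on the unit circle of $\Pi$. This holds for every great circle through $y/|y|$. Integrating in spherical coordinates about that pole completes the proof. ■

**Theorem 2.2** *Assume Condition C and let $M\ge1$. There are $L$ and $\varepsilon_0>0$ such that, whenever $\alpha\in A$, $\|G-F\|\le\varepsilon\le\varepsilon_0$ and $|a-\alpha|\le M\varepsilon$,*
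$$\Big|\mu(I(a,G))-\mu(K_\alpha)-\int(G(C_x)-a)\,d\mu^\alpha(x)\Big|\le L\varepsilon\,\omega(\sqrt\varepsilon).$$

**Proof.** Put $\Delta=G-F$ and $K'=I(a,G)$. By Lemma 2.1(a), the convex body $K'$ lies between the sets $K_{\alpha\pm(M+1)\varepsilon}$. Let the ray of $\theta$ meet $\partial K_\alpha$ at $x=r\theta$ and $\partial K'$ at $x'=r'\theta$. By Lemma 2.2(a), $|r'-r|\le L\varepsilon$.

(i) *Three halfspaces.* Let $u$ be an optimal unit normal at $x$, and put
$$H_0=\{z:u\cdot z\ge u\cdot x\},\qquad H_1=\{z:u\cdot z\ge u\cdot x'\}.$$
Then $G(H_1)\ge a$, because $x'\in K'$.

The points $(1+1/k)x'$ lie outside $K'$. Each is therefore on the boundary of a closed halfspace of $G$-mass less than $a$, and that halfspace misses $K'$. Let $u'$ be a subsequential limit of their unit normals. By Fatou's lemma, the open halfspace
$$H_2=\{z:u'\cdot z>u'\cdot x'\}$$
satisfies $G(H_2)\le a$. It also misses $K'$.

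Since $F(H_1)\le\alpha+L\varepsilon$, we can fix a constant $M'>M+1$ such that all three halfspaces miss $K_{\alpha+M'\varepsilon}$. Take $t=M'\varepsilon$ in the definition of $N(\theta)$. The three boundary hyperplanes then belong to $N(\theta)$. As $N(\theta)$ is convex and bounded away from zero,
$$(H_0\triangle H_1)\cup(H_0\triangle H_2)\subset V(\theta),\qquad |u-u'|\le L\operatorname{diam}N(\theta).$$

(ii) *The radial displacement.* Put $\gamma(v)=-\partial_tP(v,v\cdot x)\,v\cdot\theta$. We have $P(u,u\cdot x)=\alpha\le P(u',u'\cdot x)$. Expanding $F(H_1)$ and $F(H_2)$ along $[x,x']$ gives
$$a\le G(H_1)\le\alpha-\gamma(u)(r'-r)+\Delta(H_1)+L\varepsilon\omega(\varepsilon),$$
$$a\ge G(H_2)\ge\alpha-\gamma(u')(r'-r)+\Delta(H_2)-L\varepsilon\omega(\varepsilon).$$
Also $|\gamma(u)-\gamma(u')|\le L\omega(|u-u'|)$ and $G(H_0)=\alpha+\Delta(H_0)$. With (i), these facts yield
$$\big|\gamma(u)(r'-r)-(G(H_0)-a)\big|\le|\Delta|(V(\theta))+L\varepsilon\big[\omega(\varepsilon)+\omega(\operatorname{diam}N(\theta))\big].\tag{7}$$

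(iii) *Integration.* The right side of (7) has integral at most $L\varepsilon\omega(\sqrt\varepsilon)$ by Lemma 2.3. For the first term, use Fubini's theorem and $|\Delta|(\mathbb R^d)\le2\varepsilon$. For the last, use Jensen's inequality.

If $q$ is the density of $\mu$, polar coordinates give
$$\mu(K')-\mu(K_\alpha)=\int q(x)\,r^{d-1}(r'-r)\,d\theta+O(\varepsilon\omega(\varepsilon)).$$
For almost every $\theta$ we have $H_0=C_x$ and $\gamma(u)=g(x)\,u\cdot\theta\ge c$. Moreover, $d\sigma=r^{d-1}d\theta/(u\cdot\theta)$. Substituting (7) proves the theorem. ■

Taking $G=F$ and varying the continuous weight shows that the measures (4) agree with those of (3).

### 2.4 The depth quantile

The following lemma passes from a fixed level to a fixed probability. It allows the perturbed depth distribution to have atoms.

**Lemma 2.4** *Let $F(K)=p$, $f_D>0$, $M\ge2+2/f_D$ and $\|G-F\|\le\varepsilon$. Suppose there are numbers $b_F$, $b_\lambda$ and $\rho$, with $|b_F|\le f_D\varepsilon$ and $\rho\le\varepsilon$, such that for both choices of $\mu$,*
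$$\big|\mu(I(a,G))-\mu(K)-b_\mu+(a-\alpha)\mu^\alpha[1]\big|\le\rho\quad\text{whenever }|a-\alpha|\le M\varepsilon.\tag{8}$$
*Then there is a Borel function $\chi:\mathbb R^d\to[0,1]$, equal to $\mathbf 1_K$ outside $Z(M\varepsilon)$, such that*
$$\Big|T_p(G)-T_p(F)-(b_\lambda-\kappa b_F)+\kappa\int\chi\,d(G-F)\Big|\le(1+\kappa)\rho .$$

**Proof.** By (8), $G(I(a,G))-p$ differs from $(\alpha-a)f_D$ by at most $(f_D+2)\varepsilon\le(M-1)f_D\varepsilon$. Hence $a=a_p(G)$ satisfies $|a-\alpha|\le(M-1)\varepsilon$.

By (1), some convex combination $\chi$ of the indicators of $\{D(\cdot,G)\ge a\}$ and $\{D(\cdot,G)>a\}$ has $\int\chi\,dG=p$. By Lemma 2.1(a), it equals $\mathbf 1_K$ outside $Z(M\varepsilon)$.

The second of these sets is the increasing union of the sets $I(a',G)$ as $a'\downarrow a$, so (8) holds for it too. Since $\int\chi\,dF=p-\int\chi\,d(G-F)$, we obtain
$$\Big|(a-\alpha)f_D-b_F-\int\chi\,d(G-F)\Big|\le\rho .$$
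Insert this into (8) with $\mu=\lambda$. ■

## 3 The expansion of a depth-based generalized quantile functional

We begin with general Type D depths.

**Theorem 3.1** (a) *Assume Condition A, and let $Q$ be any probability measure. For almost every $p$,*
$$\lim_{\varepsilon\downarrow0}\frac{T_p(F_{Q,\varepsilon})-T_p(F)}\varepsilon=\kappa\,(p-Q(K))+\nu_p[m_Q].$$

(b) *Assume Conditions A and B. As $\|G-F\|\to0$ over all probability measures $G\ne F$,*
$$\frac{T_p(G)-T_p(F)-\int\psi_p\,dG}{\|G-F\|}\longrightarrow0$$
*in Lebesgue measure on $0<p<1$.*

**Proof.** If $U$ is uniform on $(0,1)$, then $a_U(F)$ has the distribution of $D(X)$. By A(ii), a property of almost every positive level therefore holds at $\alpha$ for almost every $p$. Likewise, $F(K)=p$ and $f_D>0$ for almost every $p$.

(a) By Lemma 2.1(b) and Theorem 2.1, Lemma 2.4 applies with $b_\mu=\varepsilon\mu^\alpha[m_Q-D]$ and $\rho=o(\varepsilon)$. Since $\nu_p[D]=\alpha\nu_p[1]=0$, we have $b_\lambda-\kappa b_F=\varepsilon\nu_p[m_Q]$. At all but countably many levels $Q\{D=\alpha\}=0$, and then $\int\chi\,d(Q-F)\to Q(K)-p$. This proves (a).

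(b) Let $\varepsilon_k=\|G_k-F\|\to0$. It suffices to find a subsequence along which the quotient tends to zero for almost every $p$. Put
$$\Delta_k=(G_k-F)/\varepsilon_k,\qquad h_k(x)=\Delta_k(C_x),\qquad e_k=(D(\cdot,G_k)-D)/\varepsilon_k .$$
The measure $|\Delta_k|$ has mass $2$. Lemma 2.1(c), Fubini's theorem and B(ii) give $h_k-e_k\to0$ in $L^1(K_a,F+\lambda)$ for each $a>0$.

The dual of a VC class is VC, and a VC class is totally bounded in $L^1$ of any finite measure [7, Chapter 4]. Thus the functions $x\mapsto\mathbf 1\{y\in C_x\}$, $y\in\mathbb R^d$, form a totally bounded subset of $L^1(K_a,F+\lambda)$. Their closed absolutely convex hull is then compact, and it contains each $h_k/2$. By a diagonal argument, we may assume that $h_k$ and $e_k$ converge to a common limit $e$, $(F+\lambda)$-almost everywhere on $\{D>0\}$.

We may also assume $\sum\sqrt{\varepsilon_k}<\infty$. Then
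$$\int\sum_k|\Delta_k|\{|D-a|\le\sqrt{\varepsilon_k}\}\,da\le4\sum_k\sqrt{\varepsilon_k}<\infty,$$
so $|\Delta_k|(Z(\sqrt{\varepsilon_k}))\to0$ for almost every $p$. Theorem 2.1 and Lemma 2.4 now give, for almost every $p$,
$$T_p(G_k)-T_p(F)=\varepsilon_k\big(\nu_p[e]-\kappa\Delta_k(K)+o(1)\big).$$
Since $F(C_x)=\alpha$ on the contour, Fubini's theorem gives $\int\psi_p\,dG_k=\varepsilon_k(\nu_p[h_k]-\kappa\Delta_k(K))$. Finally, $\nu_p[h_k]\to\nu_p[e]$ for almost every $p$, by (3) and bounded convergence. ■

For $Q=\delta_y$, part (a) is the formula of [21, Theorem 3.1], obtained without its differentiability hypotheses. The Example of Section 1 shows that exceptional values of $p$ do occur. For the halfspace depth we can treat every $p$ and every $y$, with a rate.

**Theorem 3.2** *Assume Condition C and fix $0<p_0<p_1<1$. Take $\omega$ as in Section 2.3, with $A=[a_{p_1}(F),a_{p_0}(F)]$, and put $\rho(\varepsilon)=\varepsilon\omega(\sqrt\varepsilon)=o(\varepsilon)$. There are $L$, $M$ and $\varepsilon_0>0$ such that the following hold for all $p\in[p_0,p_1]$, all $\varepsilon\le\varepsilon_0$, and all probability measures $G$ with $\|G-F\|\le\varepsilon$.*

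(a) *For some Borel $\chi:\mathbb R^d\to[0,1]$, depending on $G$ and $p$ and equal to $\mathbf 1_K$ outside $Z(M\varepsilon)$,*
$$\Big|T_p(G)-T_p(F)-\int\psi_p\,dG-\kappa\int(\mathbf 1_K-\chi)\,d(G-F)\Big|\le L\rho(\varepsilon).$$

(b) *The curve is Fréchet differentiable as an element of $L^1[p_0,p_1]$:*
$$\int_{p_0}^{p_1}\Big|T_p(G)-T_p(F)-\int\psi_p\,dG\Big|\,dp\le L\rho(\varepsilon).$$

(c) *The influence function exists everywhere, and*
$$IF(y,T_p,F)=\begin{cases}\psi_p(y),&y\notin\partial K,\\ -\kappa\min\{1-p,\ f_D\},&y\in\partial K.\end{cases}$$

(d) *The maximum bias satisfies*
$$\Big|\sup_QT_p(F_{Q,\varepsilon})-T_p(F)-\varepsilon\sup_y\psi_p(y)\Big|\le L\rho(\varepsilon),$$
*and the same holds with both suprema replaced by infima.*

*If $f$, $w$ and $\nabla P$ are locally Lipschitz on the open sets in Condition C, one may take $\rho(\varepsilon)=\varepsilon^{3/2}$.*

**Proof.** (a) By (4), $c\le f_D\le L$ and $\kappa\le L$ on $[p_0,p_1]$. By Theorem 2.2, Lemma 2.4 applies with a single $M$, error $L\rho(\varepsilon)$, and
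$$b_\mu=\int(G(C_x)-\alpha)\,d\mu^\alpha(x).$$
Fubini's theorem gives $b_\lambda-\kappa b_F=\int J_p\,dG$, and (a) follows.

(b) The term containing $\chi$ is at most $L|G-F|(Z(M\varepsilon))$ in absolute value. Lemma 2.2(a) gives $F(Z(t))\le Lt$ for small $t$. For a fixed $y$, the values of $p$ with $y\in Z(M\varepsilon)$ therefore lie in an interval of length $L\varepsilon$. By Fubini's theorem, the term contributes at most $L\varepsilon^2$ to the integral.

(c) Suppose $x\in\partial K$ and $y\in C_x\cap Z(t)$. Then $[x,y]\subset C_x\cap K_{\alpha-t}\subset Z(t)$, and Lemma 2.2(b) gives
$$|x-y|\le L\omega(\sqrt t).\tag{9}$$
A ball of radius $s$ contains at most $Ls^{d-1}$ of the area of a convex surface. Hence, for small $t$,
$$|J_p|\le L\omega(\sqrt t)\quad\text{on }Z(t).\tag{10}$$
Also $J_p=0$ on $K$.

For $G=F_{Q,\varepsilon}$, part (a) and the bound $F(Z(M\varepsilon))\le L\varepsilon$ give
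$$T_p(G)-T_p(F)=\varepsilon\int[J_p+\kappa(p-\chi)]\,dQ+O(\rho(\varepsilon)).\tag{11}$$
This proves (c) for $y\notin\partial K$.

Now let $y\in\partial K$ and $G=F_{y,\varepsilon}$. Letting $t\to0$ in (9) shows that $y\notin C_x$ for $x\ne y$. Thus $G(C_x)=(1-\varepsilon)\alpha$ almost everywhere on $\partial K$, while $D(y,G)=(1-\varepsilon)\alpha+\varepsilon$. At the level $a=(1-\varepsilon)\alpha+\varepsilon s$, Theorem 2.2 gives
$$G(I(a,G))=p+\varepsilon\big(\mathbf 1\{s\le1\}-p-sf_D\big)+o(\varepsilon),$$
$$\lambda(I(a,G))=T_p(F)-\varepsilon s\kappa f_D+o(\varepsilon).$$
Put $s_0=\min\{1,(1-p)/f_D\}$. The coefficient of $\varepsilon$ in the first line is positive for $s<s_0$ and negative for $s>s_0$. So $R_p(G)$ eventually lies between the level sets for any two values of $s$ on opposite sides of $s_0$. The IF is therefore $-s_0\kappa f_D$.

(d) Write $Z=Z(M\varepsilon)$. Outside $Z$, the integrand of (11) equals $\psi_p$. On $Z$, by (10), both it and $\psi_p$ are within $L\omega(\sqrt\varepsilon)$ of the interval $[\kappa(p-1),\kappa p]$.

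Outside $Z$, the function $\psi_p$ takes the value $\kappa(p-1)$ at the deepest point. It also comes within $L\omega(\sqrt\varepsilon)$ of $\kappa p$ at points of depth $\alpha-2M\varepsilon$. Consequently, both $\sup\psi_p$ and the supremum over $Q$ of the integral in (11) equal $\sup_{y\notin Z}\psi_p(y)+O(\omega(\sqrt\varepsilon))$. Infima are treated in the same way.

In the Lipschitz case, take $\omega(s)=Ls$. ■

Part (d) shows that, under Condition C, the gross error sensitivity is the exact slope at zero of the maximum bias curve. The following subsections examine the shape of the IF, the sharpness of the theorems, and breakdown.

### 3.1 The IF of the scale curve

The discussion following [21, Theorem 3.1] describes the IF as two-valued. For the scale curve, Corollary 3.1 of that paper proves this under conditions that include constancy of the density on contours. That constancy turns out to be necessary.

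**Corollary 3.1** *Under Condition C, the IF of $T_p$ takes finitely many values if and only if $w/f$ is constant on $\partial K$. Otherwise its values outside $K$ include an open interval containing $\kappa p$.*

**Proof.** If $w/f$ is constant on $\partial K$, the constant is $\kappa$, and $J_p=0$.

Otherwise $w-\kappa f$ takes both signs on $\partial K$, since $\nu_p[1]=0$. Let it be nonzero at $x_0\in\partial K$, and take $y\notin K$ near $x_0$. By (9), the set $\{x\in\partial K:y\in C_x\}$ lies in a small neighborhood of $x_0$. It has positive area, because it contains the nonempty relatively open set $\partial K\cap\operatorname{int}\operatorname{conv}(K\cup\{y\})$. Hence $J_p(y)$ has the sign of $(w-\kappa f)(x_0)$, and $J_p$ takes both signs outside $K$.

Letting $t\to0$ in Lemma 2.3 gives $\sigma\{x:y\in\partial C_x\}=0$ for every $y$. Thus $J_p$ is continuous, by bounded convergence. The complement of $K$ is connected, so the conclusion follows. ■

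The term $J_p$ can dominate the step term. Let $\varphi_d$ be the standard normal density on $\mathbb R^d$, $\bar\Phi$ the univariate normal tail, and $v_d$ the volume of the unit ball. Let $r^2$ be the $p$th quantile of the $\chi^2_d$ distribution. For $0<b<1$ take $w=1$ and
$$f(x)=\varphi_d(x)\big(1+b\,k(|x|)\,x_1/|x|\big).$$
Here $k$ is smooth with compact support in $(0,\infty)$, $|k|\le1$, $k(r)=1$, and
$$\int_r^\infty k(s)e^{-s^2/2}(s^2-r^2)^j\,ds=0\qquad\text{for }j=\tfrac{d-1}2,\ \tfrac{d-3}2.\tag{12}$$
Such a $k$ is obtained from a narrow bump at $r$ by adding small multiples of two fixed bumps in $(r+1,r+2)$. This is possible because the two weights in (12) are integrable at $r$ and linearly independent on that interval.

For $|u|=1$ and $t>0$, integration over spherical caps gives
$$P(u,t)=\bar\Phi(t)+\frac{b\,u_1v_{d-1}}{(2\pi)^{d/2}}\int_t^\infty k(s)e^{-s^2/2}(s^2-t^2)^{(d-1)/2}\,ds .$$
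By (12), $P(u,r)=\bar\Phi(r)$ and $-\partial_tP(u,r)=\varphi_1(r)$ for every unit $u$. Since the perturbation is odd, $K$ is still the ball of radius $r$, and $\kappa$ is the same as at the normal model. However, $1-\kappa f=-bx_1/r$ on $\partial K$. For $|y|>r$ we obtain
$$\frac{J_p(y)}{T_p(F)}=-\frac{b\,v_{d-1}}{v_d\,r\,\varphi_1(r)}\ \frac{y_1}{|y|}\Big(1-\frac{r^2}{|y|^2}\Big)^{(d-1)/2}.$$

For fixed $p$ and $d\to\infty$, we have $r^2=d+O(\sqrt d)$. Stirling's formula then gives
$$\sup|J_p|/T_p(F)\sim b\,e^{r^2/2},\qquad \kappa/T_p(F)=O(\sqrt d).$$
The figures in Section 1 correspond to $b=0.01$.

### 3.2 Sharpness of the expansions

Let $F$ be standard normal or have independent standard Cauchy coordinates. For $0<b<1/2$, the halfspace depth region $K_b$ is then a ball or a cube [15]. In both cases a closed halfspace has mass below $b$ exactly when it misses $K_b$. By (6),
$$R:=R_p(F_{y,\varepsilon})=\operatorname{conv}(K_b\cup\{y\})\cap K_{b-\eta},\qquad b=a_p(F_{y,\varepsilon})/(1-\varepsilon).$$
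Lemma 2.1(a) and $f_D>0$ give $b=\alpha+O(\varepsilon)$. If $y$ stays away from $K$, then $y\notin R$ for small $\varepsilon$. In that case $F(R)=p/(1-\varepsilon)$, by (1) and fact (H2) of the Appendix. Hence
$$T_p(F_{y,\varepsilon})-T_p(F)=\kappa p\eta+(\lambda-\kappa F)(R)-(\lambda-\kappa F)(K).\tag{13}$$
Let $r$, $r_1$ and $r_1+\tau$ be the radii, or half-sides, of $K$, $K_b$ and $K_{b-\eta}$. The function $g$ is constant on $\partial K$, and $\tau=\varepsilon/g+O(\varepsilon^2)$.

*The exponent $3/2$ is optimal for every $d\ge2$.* Take $F$ normal, $w(x)=2+\tanh x_1$, and $y=(y_1,0,\dots,0)$ with $y_1>r$. Then $w-\kappa f=\tanh x_1$ on $\partial K$.

The radial function of $R$ equals $r_1$ outside the cap $\{\theta:\theta\cdot y\ge r_1\}$. Inside the cap, at angular distance $\beta$ from its rim, it equals $\min\{r_1+\tau,r_1\sec\beta\}$. Thus (13) equals
$$\varepsilon\psi_p(y)-\int_{\rm cap}\tanh(x_1)\,\big(\tau-r_1(\sec\beta-1)\big)_+\,d\sigma(x)+O(\varepsilon^2).$$
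The integrand is supported on a band of width of order $\sqrt\varepsilon$ along the rim, where $x_1$ is close to $r^2/y_1>0$. The integral therefore has exact order $\varepsilon^{3/2}$. Since the term containing $\chi$ in Theorem 3.2(a) is $O(\varepsilon^2)$ here, the exponent in that part cannot be increased.

*Conditions B(ii) and C(ii) cannot be dropped.* Take $d=2$, Cauchy coordinates and $w=1$. Then $K=[-r,r]^2$ and $g=1/(\pi(1+r^2))$. By symmetry, $\nu_p$ gives mass zero to each side, so $\psi_p=\kappa p$ outside $K$.

Let $y=(1/\varepsilon,10)$ and $1\le r\le2$, and put $\ell=1/(g(10-r))$. Then $\ell\le r$. Up to area $o(\varepsilon)$, the set $R$ is obtained from $K_b$ by moving the right side out by $\tau$ and the top side out by $\tau\min\{1,(x_1+r)/\ell\}$. By (13),
$$\frac{T_p(F_{y,\varepsilon})-T_p(F)}\varepsilon-\psi_p(y)\longrightarrow-\frac1g\int_{-r}^0\Big(1-\frac{s+r}\ell\Big)_+\big(1-\kappa f(s,r)\big)\,ds .$$
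The first factor is nonincreasing and nonconstant. The second is strictly decreasing with integral zero. The limit is therefore strictly negative. Uniformity thus fails on an interval of values of $p$, although the density is positive and analytic.

### 3.3 The breakdown point of the scale curve

For a fixed amount of contamination, we can identify exactly which points can be drawn into the central region. This part applies to general Type D depths.

**Theorem 3.3** *Fix $0<\varepsilon<1$, and suppose $F\{D(\cdot,F_{Q,\varepsilon})=a\}=0$ for all $Q$ and $a$. Then $z\in R_p(F_{Q,\varepsilon})$ for some $Q$ if and only if*
$$(1-\varepsilon)F(E_z)\le p,\qquad\text{where }E_z=\{x:D^{(\sim z)}(x)>D(z)+\eta\}.$$
*In that case one may take $Q=\delta_z$.*

**Proof.** Put $D_Q=D(\cdot,F+\eta Q)$, which is a constant multiple of $D(\cdot,F_{Q,\varepsilon})$. Let $x\in E_z$ and $x\in C\in\mathcal C$. If $z\in C$, then $(F+\eta Q)(C)\ge D_Q(z)$. If $z\notin C$, then $F(C)>D(z)+\eta\ge D_Q(z)$. Hence $D_Q\ge D_Q(z)$ on $E_z$. Ties are $F$-null, so
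$$F_{Q,\varepsilon}\{D_Q>D_Q(z)\}\ge(1-\varepsilon)F(E_z).$$
For $Q=\delta_z$, formula (6) gives $\{D_Q>D_Q(z)\}\subset E_z\setminus\{z\}$, and equality holds. Now apply (2). ■

Define the breakdown point
$$\varepsilon^*=\inf\{\varepsilon:\sup_Q|\ln T_p(F_{Q,\varepsilon})|=\infty\}.$$
For a unit vector $e$, let
$$D_e(x)=\min\{P(u,u\cdot x):|u|=1,\ u\cdot e\le0\}.$$
This is a cone distribution function in the sense of Hamel and Kostner [9].

**Theorem 3.4** *Consider the halfspace depth with $d\ge2$, let $F$ satisfy C(i), and let $\lambda$ be volume. Then $\varepsilon^*=\min\{p,\bar\varepsilon\}$, where*
$$\bar\varepsilon=\inf\Big\{\varepsilon:\ (1-\varepsilon)\,F\Big\{D_e\ge\frac\varepsilon{1-\varepsilon}\Big\}<p\ \text{ for some }e\Big\}.$$
*There are absolute constants $c>0$ and $d_0$ such that $\varepsilon^*\le p^{-1}\exp(-cd)$ for every log-concave density in dimension $d\ge d_0$.*

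**Proof.** Theorem 3.3 applies, by (H2). Continuity of $P$ gives $D^{(\sim z)}(x)=D_{(z-x)/|z-x|}(x)$ for $z\ne x$, and it shows that $D_e(x)$ is continuous in $e$. If $|z_k|\to\infty$ and $z_k/|z_k|\to e$, then $D(z_k)\to0$ and $D^{(\sim z_k)}\to D_e$ pointwise. By Fatou's lemma,
$$F\{D_e>\eta\}\le\liminf F(E_{z_k})\le\limsup F(E_{z_k})\le F\{D_e\ge\eta\}.\tag{14}$$
Also, by (1), for every $Q$,
$$F(R_p(F_{Q,\varepsilon}))\ge(p-\varepsilon)/(1-\varepsilon).\tag{15}$$

(i) Suppose $\varepsilon<\min\{p,\bar\varepsilon\}$. By (15) and absolute continuity, the volumes are bounded away from zero. Comparison with some $\varepsilon'\in(\varepsilon,\bar\varepsilon)$ shows that $(1-\varepsilon)F\{D_e>\eta\}>p$ for every $e$. By (14) and Theorem 3.3, the union of the regions over all $Q$ is then bounded. There is no breakdown.

(ii) Suppose $\bar\varepsilon<\varepsilon<p$. Choose $e$ with $(1-\varepsilon)F\{D_e\ge\eta\}<p$, and put $z_k=ke$. By (14) and Theorem 3.3, $z_k\in R_p(F_{z_k,\varepsilon})$ for large $k$. By (15), these convex regions meet a fixed large ball in sets whose volumes are bounded below. Each such intersection contains a ball of a fixed radius. The convex hull of that ball with $z_k$ has volume tending to infinity, so there is breakdown.

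(iii) Suppose $\varepsilon>p$, and put the contamination at a deepest point of $F$. By (2) and (6), the region is contained in $\{D=\alpha^*\}$, which has volume zero by (H2).

These three cases prove the formula for $\varepsilon^*$.

For the last assertion, $D_e(X)$ is at most the halfspace depth of the projection of $X$ on $e^\perp$, taken with respect to the projected distribution. That distribution is log-concave. By [1, Theorem 1.1], a log-concave distribution in dimension $n\ge n_0$ with isotropic constant $L_0$ has expected depth at most $\exp(-c_0n/L_0^2)$, where $c_0$ and $n_0$ are absolute. By [11], $L_0$ is bounded by an absolute constant. Markov's inequality gives $F\{D_e\ge\eta\}\le\eta^{-1}\exp(-cd)$ for $d\ge d_0$. Since $\varepsilon\le\eta$, the bound follows. ■

For the standard normal distribution, $D_e(x)=\bar\Phi(|x-(x\cdot e)_+e|)$. Hence $\bar\varepsilon=\bar\Phi(t)/(1+\bar\Phi(t))$, where $t>0$ solves
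$$\tfrac12\Pr(\chi_d^2\le t^2)+\tfrac12\Pr(\chi^2_{d-1}\le t^2)=p\,(1+\bar\Phi(t)).$$
This gives the values quoted in Section 1.

## 4 Acknowledgments

Several ideas come from earlier work. The sets $S_y$, the function $D^{(\sim y)}$, and the route from depth to distribution to quantile are due to Wang and Serfling [21]. Radial functions of depth regions were used by Nolan [16], and uniqueness of the optimal halfspace at regular points of a contour is used in [10].

Lemma 2.2(b) quantifies the classical argument for strict convexity of floating bodies, which rests on Dupin's theorem; see [15]. The surface integrals (4) are also familiar from that theory. The first bound of Lemma 2.3 is in the spirit of the stability estimates for gradients of convex functions in [3]. Obtaining Fréchet differentiability of a quantile function in an integral norm follows Dudley [6].

## 5 Appendix: Background on halfspace depth and verification of the conditions

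**(H1)** The following facts are standard [15]. For any probability measure $G$, the halfspace depth regions $I(a,G)$ are closed and convex, and they are bounded for $a>0$. Under C(i), $P$ and $D$ are continuous and $\{D>0\}=\Omega$. Moreover, every $x$ lies on the boundary of an optimal halfspace.

**(H2)** *Assume C(i), and let $G=F_{Q,\varepsilon}$ with $0\le\varepsilon<1$. Every point of $\Omega$ interior to $I(a,G)$ has $G$-depth greater than $a$.*

To see this, take a closed ball of radius $2s$ about the point, contained in both sets. A halfspace whose boundary passes through the point contains its own inward translate by $s$, which has mass at least $a$. It also contains the slab between the two boundaries, whose mass is bounded below uniformly in the direction.

Boundaries of convex sets have volume zero, so $F\{D(\cdot,G)=a\}=0$. With $\varepsilon=0$ we obtain $\operatorname{int}K_a=\{D>a\}$ and $\partial K_a=\{D=a\}$ for $a>0$. In particular, $F(K)=p$ and $0<\alpha<\alpha^*$ for every $p$.

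**(H3)** Let $0<a<\alpha^*$. An optimal halfspace at $x\in\partial K_a$ misses $\{D>a\}$, so its boundary supports $K_a$. A convex body has a unique supporting hyperplane at almost every boundary point [18, Theorem 2.2.5]. This gives the uniqueness used in (4).

**Condition C(ii).** Assume C(i) and $f(x)\le h(|x|)$, where $h$ is bounded and nonincreasing and $\int_0^\infty h(s)s^{d-1}ds<\infty$. After a rotation, the halfspaces near a given one have the form $\{z_d\ge\tau+\beta\cdot z'\}$ with $z'\in\mathbb R^{d-1}$. The parameters $(\beta,\tau)$ depend smoothly on $(u,t)$. By Fubini's theorem, increments of the mass along coordinate lines in $(\beta,\tau)$ are integrals of the components of
$$-\int_{\mathbb R^{d-1}}(z',1)\,f(z',\tau+\beta\cdot z')\,dz'.$$
The integrand is dominated by the integrable function $(1+|z'|)h(|z'|)$. A hyperplane that meets $\Omega$ meets $\partial\Omega$ in a set of zero area, and $f$ is continuous off $\partial\Omega$. The displayed vector is therefore continuous at such hyperplanes, which proves C(ii).

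If also $f\in C^1(\mathbb R^d)$ and $(1+|x|)|\nabla f(x)|\le h(|x|)$, the same formula shows that $\nabla P$ is locally Lipschitz.

**Conditions A and B for coordinate halfspaces.** Let $F$ be absolutely continuous with marginal distribution functions $F_i$, and let $\lambda\ll F$ be locally finite. Here $D(x)$ is the least of the $2d$ numbers $F_i(x_i)$ and $1-F_i(x_i)$. Each of these is uniformly distributed under $F$, and $K_a$ is bounded for $a>0$, so Condition A holds. Choosing the first minimizer gives B(i).

Let $W_\delta$ consist of the pairs $(x,y)$ for which either two of the $2d$ numbers are within $\delta$ of each other, or $|F_i(y_i)-F_i(x_i)|\le\delta$ for some $i$. This set contains all the pairs required in B(ii). The probability of the first event tends to zero, because $F$ is absolutely continuous with respect to the product of its marginals. The second has probability at most $2d\delta$ for every $y$. Absolute continuity transfers this uniform convergence to $\lambda$ on each $K_a$, which proves B(ii).
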